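# The Optimal Degree of Pessimism for Finite Ensembles: A Gaussian Lower-Tail Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we determine how pessimistic a treatment rule must be when its lower bound on the Q-function is the minimum of $N$ models. The Bayesian method of Zhou, Qi, Shi and Li (2023) has this form, with the models drawn from a truncated posterior. We allow the models to be chosen from the data in any way. We then ask for the smallest $\kappa$ such that, with prescribed probability, the regret is at most $\kappa$ times the average posterior standard deviation of the optimal action. For a Gaussian linear model with $p$ parameters and populations with $K\le\infty$ state-action pairs, let $d=p(1-K^{-2/p})$. We prove that the answer is asymptotic to
$$\sqrt{d\,\log N/\log(N/d)}$$
as $d$ and $N/d$ diverge. Independent draws from an inflated posterior attain this value, and no deterministic, correlated or data-dependent choice improves on it. For $K=\infty$, we also find the order of $\kappa$ for all smaller ensembles, with the exact constant when $N/p$ tends to 1 or 2. The main lower bound rests on a new inequality, which shows that, in exponent, independent variables give the thinnest lower tail for the maximum of $N$ centered Gaussians.

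## 1 INTRODUCTION

Offline medical data rarely cover every treatment for every kind of patient. A pessimistic rule responds by recommending the action with the largest lower confidence bound. Its regret then depends only on how well the optimal action is estimated (Jin et al., 2021). The pessimism-based Bayesian learning method (PBL) of Zhou et al. (2023) computes such a bound by simulation. It draws $N$ parameters from the posterior, discards those outside a credible ellipsoid, and takes the smallest remaining prediction.

The theory of PBL lets $N\to\infty$. The deployed rule minimizes over finitely many points, so in a linear model its credible set is a polytope. A polytope with few vertices must protrude from the ellipsoid to contain the truth, and this costs regret. We ask where the $N$ models should be placed, and how much extra pessimism is unavoidable.

### 1.1 Related Work

**Ensemble pessimism.** The minimum of several Q-functions is widely used in offline reinforcement learning (An et al., 2021). The closest guarantee we know is that of Nguyen-Tang and Arora (2023). In the single-stage linear case, their bound has a constant of order at least $\sqrt{p\log K}$, using about $\log K$ perturbed models. It holds for all initial states at once and extends to wide neural networks. They do not study optimality among ensembles.

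**Ensemble sampling.** Inflating the posterior is standard in online bandits (Agrawal and Goyal, 2013). Janz et al. (2026) show that order $p\log n$ models match the regret bound of Thompson sampling over $n$ rounds, and that $p/2$ models can fail. See also Hwang and Oh (2026), and Cassel and Rosenberg (2026) for ensemble quantiles. These results concern particular sampling schemes.

**Polytopes and Gaussian maxima.** The factor $\sqrt{\log(N/p)}$ is classical for polytopes with vertices of bounded length (Carl and Pajor, 1988; Gluskin, 1989), and we use Šidák's inequality as Gluskin does. Upper bounds on the lower tail of a Gaussian maximum are given by Hartigan (2014), Lopes and Yao (2022) and Paouris et al. (2022). See also Mourtada (2026) on small-ball probabilities of general suprema. We borrow successive conditional variances and Ornstein–Uhlenbeck smoothing from this literature. However, we need a lower bound with the exact exponent and no assumption on the covariance, and we are not aware of an earlier one.

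### 1.2 Our Proposal and Contributions

Our main contribution is a lower bound that holds for every way of choosing the ensemble and is exact to leading order (Theorem 2). It follows from a dimension-free Gaussian inequality (Theorem 1). Methodologically, the bound is attained by replacing the truncation step of PBL with an explicit inflation. PBL itself needs $p^{(1/4+o(1))p}$ draws for uniform coverage, whereas $p^2$ inflated draws come within a factor $\sqrt2$ of an unlimited ensemble. For $p<N\le2p$ independent draws fail, and we give structured ensembles that are optimal at both ends of this range (Theorem 3).

## 2 PRELIMINARIES

### 2.1 Bayesian Linear Basis Model

Let $f(s,a,w)=f_0(s,a)+\phi(s,a)^\top w$, where $w\in\mathbb R^p$ and $p\ge2$. The features $\phi$ and the offset $f_0$ are known. The offset amounts to one more basis function whose coefficient is known. The Q-function is $Q(s,a)=f(s,a,w_0)$, the optimal policy is $\pi^*$, and the posterior is $\mathcal N(\widehat w,\Sigma)$. Write
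$$\sigma(s,a)=\{\phi(s,a)^\top\Sigma\,\phi(s,a)\}^{1/2}.$$

We identify a state with its finite list of pairs $(f_0,\phi)$, one for each action, and allow all such lists. A *population* $\mu$ is a distribution of states with $\mathbb E_\mu\max_a\sigma(S,a)<\infty$. Its *size* is the number of state-action pairs in its support.

### 2.2 The Degree of Pessimism

An *ensemble rule* computes $w_1,\dots,w_N$ from the data and independent randomization. As in PBL, it is not given the target population. It outputs
$$\widehat f_L(s,a)=\min_{j\le N}f(s,a,w_j),\qquad \widehat\pi(s)\in\arg\max_a\widehat f_L(s,a).$$
Fix $\alpha\in(0,1/2)$. The rule *has constant* $\kappa\ge0$ at size $K$ if, for every $w_0$ and every $\mu$ of size at most $K$, with probability at least $1-\alpha$,
$$\mathbb E_\mu\{Q(S,\pi^*(S))-Q(S,\widehat\pi(S))\}\le\kappa\,\mathbb E_\mu\,\sigma(S,\pi^*(S)).\tag{1}$$
This is the usual guarantee of pessimism. For instance, the exact credible ellipsoid satisfies it with $\kappa=2\{\chi^2_{1-\alpha}(p)\}^{1/2}$. Let $\kappa^*(p,N,K)$ be the infimum of $\kappa$ over all ensemble rules. We do not require $\widehat f_L$ to be a valid lower bound.

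**A toy example.** Take $\Sigma=I$, a unit vector $u$ and a number $y$. The state $s(u,y)$ offers a control with $(f_0,\phi)=(0,0)$ and a treatment with $(f_0,\phi)=(y+u^\top w_0,-u)$. The treatment has $Q=y$, $\sigma=1$ and
$$\widehat f_L=y-D(u),\qquad D(u)=\max_j u^\top(w_j-w_0).$$
If $D(u)<y<0$, a harmful treatment is given. If $0<y<D(u)$, a beneficial one is withheld. In particular, consider a population that charges a countable dense set of pairs $(u,y)$ with $y<0$. The right side of (1) is zero, so (1) fails whenever $w_0$ is outside the convex hull of the ensemble.

## 3 ENSEMBLES WITH OPTIMAL PESSIMISM

### 3.1 Basic Idea: Inflated Posterior Draws

Define the effective dimension
$$d=p(1-K^{-2/p}),$$
with $d=p$ for $K=\infty$. It is at most $\min(p,2\log K)$ and has that order. The standardized estimation error can reach about $\sqrt d$ in the worst of $K$ directions. Standard Gaussian draws extend at least about $\sqrt{2\log(N/d)}$ in all these directions, and about $\sqrt{2\log N}$ in a typical one. The first reach determines the inflation, and the second determines the regret.

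Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\eta=\alpha/5$.

> **Algorithm 1.** Inflated posterior ensemble.
>
> **Input:** $\widehat w,\Sigma,N,K,\alpha$.
>
> **Step 1:** Compute
> $$\beta=\{\sqrt p+\sqrt{2\log(1/\eta)}\}\{1-(\eta/K)^{2/(p-1)}\}^{1/2},$$
> $$\theta=N^{-1}\min\{\log(K/\eta),\ 2(p+1)\log_2(e+2eN/p)+2\log_2(2/\eta)\}.$$
>
> **Step 2:** Provided $\theta<1/2$, set $\tau=\beta/\bar\Phi^{-1}(\theta)$.
>
> **Output:** $N$ independent draws from $\mathcal N(\widehat w,\tau^2\Sigma)$.

### 3.2 Small Ensembles

The hull of at most $2p$ independent draws from any density on $\mathbb R^p$ contains a given point with probability at most $1/2$ (Wagner and Welzl, 2001). By the toy example, such ensembles have no finite constant when $K=\infty$. We use instead a design related to the sigma points of unscented filtering (Julier and Uhlmann, 2004).

> **Algorithm 2.** Rotated simplex ensemble, for $N>p$.
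>
> **Input:** $\widehat w,\Sigma,N,\alpha$.
>
> **Step 1:** Let $k=\min(N-p,p)$. Split $\mathbb R^p$ into $k$ orthogonal blocks whose dimensions differ by at most one.
>
> **Step 2:** In each block, place a centered regular simplex with unit vertices. Call all these vertices $e_1,\dots,e_{p+k}$, and their hull $P_0$.
>
> **Step 3:** Choose $R$ so that $RP_0$ has standard Gaussian measure $1-\eta$. Draw a uniformly random orthogonal matrix $O$.
>
> **Output:** $w_j=\widehat w+R\Sigma^{1/2}Oe_j$, with repetitions if $N>p+k$.

## 4 THEORY

We treat a single stage here and several stages in Appendix A. All proofs are in Appendix B. Throughout, $\alpha$ is fixed.

**Assumption 1.** (i) The observed rewards equal $f(s_i,a_i,w_0)$ plus independent centered Gaussian errors of known common variance. (ii) The design is fixed with rank $p$, and the prior is flat.

Under this assumption $\widehat w\sim\mathcal N(w_0,\Sigma)$. The Bernstein–von Mises approximation used by Zhou et al. (2023) is then exact, which isolates the effect of finite $N$. We first examine PBL.

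**Proposition 1.** *Suppose Assumption 1 holds. Draw $N$ posterior samples and keep those with $(w_j-\widehat w)^\top\Sigma^{-1}(w_j-\widehat w)\le\chi^2_{1-\alpha}(p)$. The probability that their hull contains $w_0$ is at most $N2^{-p/2}$. For fixed $\epsilon>0$ and $p\to\infty$, it tends to $0$ if $N\le p^{(1/4-\epsilon)p}$, and to $1-\alpha$ if $N\ge p^{(1/4+\epsilon)p}$.*

The hull contains $w_0$ exactly when $\widehat f_L\le Q$ for all feature vectors. Proposition 1 is consistent with the limit theorem for PBL, in which $p$ is fixed. For $p=100$ and $N=10^4$, however, the probability is below $10^{-11}$.

**Proposition 2.** *Suppose Assumption 1 holds and $\theta<1/2$. Then Algorithm 1 has constant*
$$\tau\sqrt{2\log(N/\eta)}+\sqrt{2\log(1/\eta)}.\tag{2}$$

One might hope to improve on (2) by correlating the models, so that their reach varies less with the direction. The next result limits what this can achieve.

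**Theorem 1.** *Let $(X_1,\dots,X_N)$, $N\ge2$, be a centered Gaussian vector with arbitrary covariance. Suppose $\mathbb P(\max_jX_j\le L)\ge1/2+\delta$ for some $\delta>0$. For $t_1,t_2>0$, put*
$$\rho=\frac{t_2}{\sqrt{t_1^2+t_2^2}},\qquad m=\Big\lceil\frac{\log(1/\delta)}{2\bar\Phi(t_1)}\Big\rceil.$$
*Then*
$$\mathbb P(\max_jX_j\le\rho L)\ge\frac\delta2\Big(\frac{\rho^2}{N}\Big)^m\{1-2\bar\Phi(t_2)\}^N.\tag{3}$$
*In particular, for each $\rho\in(0,1)$ there is $C=C(\rho,\delta)$ such that*
$$\mathbb P(\max_jX_j\le\rho L)\ge\exp(-CN^{1-\rho^2}\log^{3/2}N).$$

For independent standard normals, with $L$ a fixed quantile of their maximum, this probability is $\exp(-N^{1-\rho^2+o(1)})$. The exponent is therefore optimal. Šidák's inequality gives it when $L$ is about $\sqrt{2\log N}$ times the largest standard deviation. The difficulty is that correlations and unequal variances can make $L$ much smaller.

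We now state the main result.

**Theorem 2.** *Suppose Assumption 1 holds. Along any sequence with $d\to\infty$ and $N/d\to\infty$,*
$$\kappa^*(p,N,K)=(1+o(1))\sqrt{\frac{d\,\log N}{\log(N/d)}},$$
*and Algorithm 1 attains this value.*

An unlimited ensemble thus has constant about $\sqrt d$. Coming within a factor $c>1$ of it takes $d^{\,c^2/(c^2-1)+o(1)}$ models, however they are chosen. The exponent is $4/3$ for $c=2$, and about $5.76$ for $c=1.1$. This cost comes from taking a minimum, as the following comparison shows.

**Proposition 3.** *In the setting of Theorem 2, fix $\epsilon>0$. Run Algorithm 1 with $\tau=(1+\epsilon)\beta/\bar\Phi^{-1}(1/4)$, and define $\widehat f_L$ as the lower sample quartile of the $N$ predictions. Then (1) eventually holds with $\kappa=(1+3\epsilon)\sqrt d$.*

Finally, we cover the remaining ensemble sizes for $K=\infty$. For $q\in(0,1)$, let $M(q)=\mathbb E(Z-t\mid Z>t)$, where $Z$ is standard normal and $\bar\Phi(t)=q$.

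**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) If $N\le p$, then $\kappa^*(p,N,\infty)=\infty$.*

*(ii) There is an absolute constant $C_0$ such that, if $p\to\infty$ and $p<N=O(p)$,*
$$1-o(1)\le\frac{\kappa^*(p,N,\infty)}{M(p/N)\sqrt{2p\log p}}\le C_0+o(1).$$

*(iii) If also $N/p\to1$ or $N/p\to2$, the ratio tends to one, and Algorithm 2 attains it.*

Theorems 2 and 3 give the following asymptotic values.

| $N$ | $\kappa^*(p,N,\infty)$ |
|---|---|
| $p+1$ | $2\sqrt p\,\log p$ |
| $p+k$, with $1\le k=o(p)$ | $2\sqrt{p\log p\,\log(p/k)}$ |
| $2p$ | $2\sqrt{p\log p/\pi}$ |
| $p^b$, with $b>1$ fixed | $\sqrt{pb/(b-1)}$ |
| superpolynomial in $p$ | $\sqrt p$ |

## 5 DISCUSSIONS

We have found the best regret constant available from the minimum of $N$ linear models. Our lower bounds concern ensembles built without knowledge of the target population, and the guarantee (1) without an additive error. Relaxing either requirement gives a different problem.

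Several cases remain open. For $K=\infty$ and $N/p\to\lambda\in(1,\infty)\setminus\{2\}$, we have the order but not the constant. For finite $K$ and $N=O(d)$, we have not determined the order. For several stages we prove only an upper bound, and we do not treat nonlinear models. Our error terms decay at logarithmic rates, so the finite-sample formula (2) is the one to use in practice.

## A ADDITIONAL THEORETICAL RESULTS

Consider a dynamic treatment regime with $T$ stages, histories $H^{(t)}$, finite action sets, and bounded features $\phi_t(h,a)\in\mathbb R^p$.

**Assumption A1.**

(i) The only reward is at the final stage and lies in $[0,1]$. The conditional laws of transitions and reward are the same in the data and under every regime.

(ii) The mean reward given $(H^{(T)},A^{(T)})$ is linear in $\phi_T$. For $t<T$, every measurable $[0,1]$-valued function of $\{\phi_{t+1}(H^{(t+1)},a)\}_a$ has conditional mean, given $(H^{(t)},A^{(t)})$, linear in $\phi_t$.

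(iii) Each stage is fitted on its own independent sample of independent trajectories, with invertible Gram matrix $\Lambda_t$.

For $t=T,\dots,1$, regress $\widehat V_{t+1}$ on $\phi_t$ by least squares, where $\widehat V_{T+1}$ is the reward. Apply Algorithm 1 with $\Sigma=\Lambda_t^{-1}/4$, $K=\infty$ and level $\alpha/T$. Clip the ensemble minimum to $[0,1]$ to obtain $\widehat f_L^{(t)}$, act greedily, and set $\widehat V_t=\max_a\widehat f_L^{(t)}$.

**Theorem A1.** *Suppose Assumption A1 holds and $\theta<1/2$. Let $\kappa$ be (2) at level $\alpha/T$, and let $\sigma_t^2=\phi_t^\top\Lambda_t^{-1}\phi_t/4$. With probability at least $1-\alpha$, the average regret is at most*
$$\kappa\sum_{t=1}^T\mathbb E_{\pi^*}\sigma_t(H^{(t)},A^{(t)}).$$

## B PROOFS

A linear change of coordinates gives $\Sigma=I$. Let $G$ denote a standard Gaussian vector, $\gamma$ its law on the relevant Euclidean space, and $\nu$ the uniform law on the unit sphere. For a polytope $P$, write
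$$h_P(x)=\max_{v\in P}x^\top v,\qquad \|x\|_P=\inf\{r>0:x\in rP\}.$$
We call $X$ $\tau$-sub-Gaussian if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\tau^2/2}$ for all $\lambda$. We use five standard facts.

- **(F1)** For any vectors $y_j$ and $t>0$, $\gamma\{x:|x^\top y_j|\le t|y_j|\text{ for all }j\le N\}\ge\{1-2\bar\Phi(t)\}^N$ (Šidák, 1967).
- **(F2)** For convex sets and $\lambda\in(0,1)$, $\gamma(\lambda A+(1-\lambda)B)\ge\gamma(A)^\lambda\gamma(B)^{1-\lambda}\ge\gamma(A)\gamma(B)$.
- **(F3)** $\mathbb P\{\operatorname{dist}(G,A)\ge t\}\le e^{-t^2/4}/\gamma(A)$, and a 1-Lipschitz function of $G$ has variance at most one (see Ledoux, 2001).
- **(F4)** If $N\theta\ge8$, then $N$ i.i.d. points in $\mathbb R^p$ meet every half-space of probability greater than $\theta$, except with probability at most $2(e+2eN/p)^{p+1}2^{-N\theta/2}$. The same holds for half-spaces intersected with a fixed ball (Blumer et al., 1989, with Sauer's lemma).
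- **(F5)** If $g\in\mathbb R^p$ and $g^\top u$ is 1-sub-Gaussian for every unit $u$, then $\mathbb P(|g|>\sqrt p+\sqrt{2x})\le e^{-x}$ (Hsu et al., 2012).

For a given ensemble, put $g=w_0-\widehat w$ and $v_j=w_j-\widehat w$.

### B.1 Proof of Proposition 1

Here $g,v_1,\dots,v_N$ are independent standard Gaussians. Write $\chi^2=\chi^2_{1-\alpha}(p)=p+O(\sqrt p)$.

If $g$ is in the hull of the retained points, one of them has $v_j^\top g\ge|g|^2$. This has probability at most $N\mathbb Ee^{-|g|^2/2}=N2^{-p/2}$.

That point also satisfies $|v_j-g|^2\le\chi^2-|g|^2$. The right side is at most $\sqrt p\log p$ with probability tending to one. By volume, any ball of radius $r$ has Gaussian measure at most $(er^2/p)^{p/2}$. The coverage is thus at most $o(1)+N(e\log p/\sqrt p)^{p/2}$, which proves the first limit.

For the second limit, monotonicity lets us take $N=\lceil p^{(1/4+\epsilon)p}\rceil$. Let $\zeta=1/\log p$. For a unit $u$, the cap $\{|x|\le\chi,\ x^\top u\ge\chi-\zeta\}$ contains the cylinder
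$$\chi-\zeta\le x^\top u\le\chi-\zeta/2,\qquad |x-(x^\top u)u|^2\le\zeta\chi/2.$$
The cylinder has volume $p^{-(1/4+o(1))p}$, and the Gaussian density on it is $e^{-O(p)}$. By (F4), all these caps are met with probability tending to one. The hull then lies between the centered balls of radii $\chi-\zeta$ and $\chi$. Both have measure tending to $1-\alpha$, since $|g|-\sqrt p$ has a continuous limit law. ∎

### B.2 Proofs of Propositions 2 and 3

Let $P=\operatorname{conv}(v_1,\dots,v_N)$. At a pair with $\phi\ne0$, put $u=-\phi/|\phi|$. Then
$$Q-\widehat f_L=|\phi|\{h_P(u)-g^\top u\}.\tag{4}$$
If $\widehat f_L\le Q$ on the support of $\mu$, greediness bounds the regret by $\mathbb E_\mu(Q-\widehat f_L)(S,\pi^*(S))$.

**Lemma 1.** *Suppose that for every unit $u$, $g^\top u$ is 1-sub-Gaussian and each $v_j^\top u$ is $\tau$-sub-Gaussian. Fix a law of $\phi$ with $\mathbb E|\phi|<\infty$. With probability at least $1-2\eta$, the average of (4) is at most (2) times $\mathbb E|\phi|$.*

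*Proof.* We may assume $\mathbb E|\phi|>0$. Let $\bar h$ be the average of $h_P(u)$ with weights proportional to $|\phi|$. For $\lambda>0$ and each $u$, $\mathbb Ee^{\lambda h_P(u)}\le Ne^{\lambda^2\tau^2/2}$. Jensen's inequality gives the same bound for $\bar h$. Hence $\bar h\le\tau\sqrt{2\log(N/\eta)}$, except with probability $\eta$. The same argument bounds the average of $-g^\top u$ by $\sqrt{2\log(1/\eta)}$. ∎

It remains to check that $\widehat f_L\le Q$. For $t\in[0,1]$, a spherical cap satisfies $\nu\{u_1\ge t\}\le(1-t^2)^{(p-1)/2}$. Together with (F5) and a union bound, this gives $g^\top u\le\beta$ for every direction in the population, except with probability $2\eta$. For $K=\infty$, (F5) alone suffices.

Also $h_P(u)\ge\tau\bar\Phi^{-1}(\theta)=\beta$ in all these directions, except with probability $\eta$. This follows from $K(1-\theta)^N\le\eta$ when $\theta$ is given by the first term of the minimum, and from (F4) otherwise. The total failure probability is at most $5\eta$, which proves Proposition 2.

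For Proposition 3, the empirical distribution functions of $\{v_j^\top u/\tau\}_j$ are within $O_P(\sqrt{d/N})$ of $\Phi$, uniformly over the directions in the population. When $\log K\le p$, this follows from the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. Otherwise it follows from the uniform law of large numbers for half-spaces, whose rate is $\sqrt{p/N}$. So, with probability tending to one uniformly in $\mu$, (4) holds with $h_P(u)$ replaced by a number in $[\beta,(1+2\epsilon)\beta]$. The bounds on $g$ above give the constant $(1+2\epsilon)\beta+O(1)$, and $\beta\sim\sqrt d$ by Section B.4. ∎

### B.3 Proof of Theorem 1

**Lemma 2.** *Let $y_1,\dots,y_m$ be vectors, and let $\ell_i$ be the distance from $y_i$ to the span of its predecessors. If $t>0$ and $2m\bar\Phi(t)\ge\log(1/\delta)$, then*
$$\mathbb P(G^\top y_i\ge t\ell_i\text{ for some }i)\ge(1-\delta)/2.$$

*Proof.* Given the earlier inner products, $G^\top y_i$ is normal with variance $\ell_i^2$. Whatever its conditional mean, the event $|G^\top y_i|<t\ell_i$ has conditional probability at most $1-2\bar\Phi(t)$. So $|G^\top y_i|\ge t\ell_i$ for some $i$, with probability at least $1-\delta$. The symmetry $G\mapsto-G$ finishes the proof. ∎

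Write $X_j=G^\top v_j$ for fixed vectors $v_j$, and put $h(x)=\max_jx^\top v_j$. Let $\bar\rho=\sqrt{1-\rho^2}$, so that $\rho t_1=\bar\rho t_2$. For each subspace $E$ spanned by fewer than $m$ of the $v_j$, including $E=\{0\}$, define the convex set
$$D_E=\{x:\ \rho\,x^\top v_j+\bar\rho\,t_1\operatorname{dist}(v_j,E)\le L\text{ for all }j\}.$$

**Step 1: one of these sets is large.** Suppose $x$ lies in none of them. Choose $y_1,\dots,y_m$ among the $v_j$, with $y_i$ violating the inequality for $E=\operatorname{span}(y_1,\dots,y_{i-1})$. Then $\rho x^\top y_i+\bar\rho t_1\ell_i>L$ for each $i$. Lemma 2 gives
$$\mathbb P\{h(\rho x+\bar\rho G)>L\}\ge(1-\delta)/2.$$
When $x$ is an independent standard Gaussian, $\rho x+\bar\rho G$ is standard Gaussian. Therefore
$$\tfrac12+\delta\le\gamma\Big(\bigcup_ED_E\Big)+\tfrac{1+\delta}2.$$
There are at most $N^m$ subspaces, so one of them has $\gamma(D_E)\ge(\delta/2)N^{-m}$. Fix it, and let $l=\dim E<m$.

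**Step 2: cancel the distances.** Put
$$A=\{y\in E^\perp:\ |y^\top v_j|\le t_2\operatorname{dist}(v_j,E)\text{ for all }j\}.$$
Applying (F1) in $E^\perp$ to the projections of the $v_j$ gives $\gamma(A)\ge\{1-2\bar\Phi(t_2)\}^N$. For $x\in D_E$ and $y\in A$,
$$(\rho^2x+\bar\rho^2y)^\top v_j\le\rho L+\bar\rho(\bar\rho t_2-\rho t_1)\operatorname{dist}(v_j,E)=\rho L.$$
Thus $W=\{h\le\rho L\}$ contains $\rho^2D_E+\bar\rho^2A$.

**Step 3: integrate over slices.** For $z\in E$, let $W(z)=\{y\in E^\perp:z+y\in W\}$, and define $D_E(z)$ likewise. Then $W(\rho^2z)\supset\rho^2D_E(z)+\bar\rho^2A$. Let $\varphi_l$ be the standard Gaussian density on $E$. By (F2) and $\varphi_l(\rho^2z)\ge\varphi_l(z)$,
$$\gamma(W)=\rho^{2l}\int_E\gamma\{W(\rho^2z)\}\varphi_l(\rho^2z)\,dz\ge\rho^{2l}\gamma(A)\gamma(D_E).$$
This proves (3).

For the last assertion, take $t_1^2=2(1-\rho^2)\log N$ and $t_2^2=2\rho^2\log N$. Then $m=O(N^{1-\rho^2}\sqrt{\log N})$ and $N\bar\Phi(t_2)\le N^{1-\rho^2}$. ∎

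### B.4 Proof of Theorem 2

**Upper bound.** For $x'\ge x>0$, the ratio $(1-e^{-x'})/(1-e^{-x})$ lies in $[1,x'/x]$. Since $d\to\infty$ forces $p,K\to\infty$, this gives $\beta\sim\sqrt d$. Since $d\asymp\min(p,\log K)$, we have $\theta=O\{(d/N)\log(N/d)\}$. Hence $\bar\Phi^{-1}(\theta)\ge(1-o(1))\sqrt{2\log(N/d)}$, and Proposition 2 gives the upper bound.

**Reduction to a polytope.** From now on, $\delta=(1/2-\alpha)/4$.

**Lemma 3.** *Suppose some ensemble rule has constant $\kappa$ at size $K\ge4$. Let $J=\lfloor K/2\rfloor-1$, and let $U_0,U_1,\dots$ have law $\nu$, independently of each other and of $G$. There are a convex hull $P$ of $N$ points and a constant $C=C(\alpha)$ such that*

*(a) $\mathbb P\{G^\top U_i\le h_P(U_i)\text{ for all }1\le i\le J\}>1/2$;*

*(b) $\gamma\{h_P\le L\}\ge1/2+\delta$, where $L=(\kappa+C)(\sqrt p+C)$.*

*If $K=\infty$, then (a) gives $\gamma(P)>1/2$.*

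*Proof.* First let $J$ be finite. Fix $w_0$, unit vectors $u_0,\dots,u_J$, and $\Delta>0$. Give mass $\lambda$ to the state $s(u_0,\kappa+\Delta)$, and mass $(1-\lambda)/J$ to each $s(u_i,-\Delta)$ with $i\ge1$. Choose $\lambda>0$ so small that $\kappa\lambda<(1-\lambda)\Delta/J$.

The right side of (1) equals $\kappa\lambda$, and a wrong decision in any one state costs more than that. So (1) implies $D(u_0)\le\kappa+\Delta$ and $D(u_i)\ge-\Delta$ for $i\ge1$. The law of the ensemble does not depend on the population. We may therefore let $\Delta\downarrow0$, and also $J\uparrow\infty$ if $K=\infty$, to obtain
$$\mathbb P_{w_0}\{D(u_0)\le\kappa,\ D(u_i)\ge0\text{ for all }1\le i\le J\}\ge1-\alpha.$$

Average over $u_i=U_i$ and $w_0\sim\mathcal N(0,\xi I)$. Given the data and the randomization, $w_0$ is Gaussian with some mean $\widetilde w$ and covariance $\xi(1+\xi)^{-1}I$. For large $\xi$, this law is within $\delta$ of $\mathcal N(\widetilde w,I)$ in total variation. Hence some realization of $P=\operatorname{conv}(w_j-\widetilde w)$ satisfies
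$$\mathbb P\{h_P(U_0)\le\kappa+G^\top U_0,\ \ G^\top U_i\le h_P(U_i)\text{ for all }1\le i\le J\}\ge\tfrac12+3\delta.$$
This gives (a). Choose $C$ so that $\bar\Phi(C)\le\delta$ and $\mathbb P(|G|>\sqrt p+C)\le\delta$ for all $p$. Then $\nu\{h_P\le\kappa+C\}\ge1/2+2\delta$, and homogeneity gives (b). When $J=\infty$, the $U_i$ are almost surely dense, so the event in (a) is $G\in P$. ∎

**Lower bound.** The constant $\kappa^*$ is nondecreasing in $K$, and replacing $K$ by $\min(K,p^p)$ changes $d$ by a factor $1+o(1)$. So we may assume $K<\infty$. Put $\rho_0^2=\log(N/d)/\log N$. Suppose that, along a subsequence, some rule has constant
$$\kappa\le(1-4\epsilon)\sqrt d/\rho_0$$
for a fixed $\epsilon\in(0,1/4)$. Take $P$ and $L$ from Lemma 3.

**Step 1: $P$ is thin in many directions.** We claim that $\gamma\{h_P\le\rho L\}\ge e^{-o(d)}$ for some $\rho\sim\rho_0$. If $\log N>(\log d)^{5/4}$, then $\rho_0=1-o(1)$, and $\rho=1$ works. Otherwise, apply Theorem 1 with
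$$t_1^2=2\log d-6\log\log d,\qquad t_2^2=2\log(N/d).$$
Then $\rho\sim\rho_0$ and $m=O(d/\log^{5/2}d)$, so $m\log(N/\rho^2)=o(d)$. Also $N\bar\Phi(t_2)\le d/t_2=o(d)$. The claim follows from (3).

Eventually $\rho L\le(1-3\epsilon)\sqrt{pd}$. The set $\{|x|<(1-\epsilon)\sqrt p\}$ has measure at most $e^{-\epsilon^2p/4}$, which is negligible because $d\le p$. Removing it and normalizing, we find that
$$B=\{u:\ |u|=1,\ h_P(u)\le(1-2\epsilon)\sqrt d\}$$
satisfies $\nu(B)\ge e^{-o(d)}$.

**Step 2: a cap estimate.** Let $c=(1-\epsilon)\sqrt{d/p}$ and $\omega=\nu\{u_1\ge c\}$. For large $p$, the density of $\sqrt p\,u_1$ at $x\in(-\sqrt p,\sqrt p)$ is at least $\frac13(1-x^2/p)^{p/2}$. On the unit interval starting at $(1-\epsilon)\sqrt d$, we eventually have $x^2\le(1-\epsilon)d$. Bernoulli's inequality gives
$$\omega\ge\tfrac13\{1-(1-\epsilon)d/p\}^{p/2}\ge\tfrac13(1-d/p)^{(1-\epsilon)p/2}=\tfrac13K^{-(1-\epsilon)}.$$

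**Step 3: the error escapes through a thin direction.** Define
$$Y(x)=\nu\{u\in B:\ x^\top u\ge c|x|\}.$$
Then $0\le Y(G)\le\omega$ and $\mathbb EY(G)=\omega\nu(B)$. So $Y(G)\ge\omega\nu(B)/2$ with probability at least $\nu(B)/2$. As $Y(G)$ is independent of $|G|$, the set
$$A=\{x:\ |x|\ge\sqrt p,\ Y(x)\ge\omega\nu(B)/2\}$$
has measure at least $e^{-o(d)}$.

By (F3), with probability tending to one there is $x\in A$ with $|G-x|<\epsilon\sqrt d$. Every $u$ counted by $Y(x)$ then satisfies
$$G^\top u>(1-2\epsilon)\sqrt d\ge h_P(u).$$
Given such a $G$, all of $U_1,\dots,U_J$ avoid these directions with probability at most $\exp\{-J\omega\nu(B)/2\}$. This tends to zero, since $J\omega\nu(B)\ge K^\epsilon e^{-o(d)}$ and $d\le2\log K$. We have contradicted Lemma 3(a). ∎

### B.5 Proof of Theorem 3

Part (i) follows from Lemma 3, since the hull of $p$ points has measure zero. For the other parts, note that $M$ is positive and continuous, with $M(1/2)=\sqrt{2/\pi}$ and
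$$M(q)\sim\sqrt{2\log\tfrac1{1-q}}\quad(q\to1),\qquad M(q)\sim\big(2\log\tfrac1q\big)^{-1/2}\quad(q\to0).\tag{5}$$

**Lemma 4.** *Let $P=\operatorname{conv}(0,v_1,\dots,v_N)\subset\mathbb R^p$ have $0$ in its interior, with all $|v_j|\le1$. Then $\mathbb E\|G\|_P\ge pM(p/N)$.*

*Proof.* Normalize the nonzero $v_j$, and replace the zero ones by arbitrary unit vectors. This only enlarges $P$. By continuity, we may assume the points are in general position on the sphere, so all proper faces are simplices.

Every $x$ then has a unique representation $x=\sum_j\lambda_j(x)v_j$ with nonnegative coefficients supported on the vertices of a proper face. Moreover, $\|x\|_P=\sum_j\lambda_j(x)$, and almost every $x$ has exactly $p$ positive coefficients.

If $\lambda_j(x)>0$, uniqueness gives $\lambda_j(x+zv_j)=\lambda_j(x)+z$ for all $z\ge-\lambda_j(x)$. Therefore, for $y\perp v_j$,
$$\lambda_j(y+zv_j)=\{z-T_j(y)\}_+$$
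for some $T_j(y)\in(-\infty,\infty]$. Let $T_j$ be its value at the component of $G$ orthogonal to $v_j$, and put $\psi(t)=\mathbb E(Z-t)_+$. Integrating along $v_j$ gives
$$\mathbb E\|G\|_P=\sum_j\mathbb E\psi(T_j),\qquad p=\sum_j\mathbb E\bar\Phi(T_j).$$
The function $q\mapsto\psi\{\bar\Phi^{-1}(q)\}=qM(q)$ is convex. Indeed, its derivative is the Mills ratio $\bar\Phi(t)/\Phi'(t)$ at $t=\bar\Phi^{-1}(q)$, which increases with $q$. Jensen's inequality completes the proof. ∎

**Lower bound.** Take $P$ and $L$ from Lemma 3. Let $t^2=2\log p-2\log\log p$, and put $m=\lceil\log(1/\delta)/\{2\bar\Phi(t)\}\rceil=o(p)$.

Select vertices one at a time, each at distance greater than $L/t$ from the span of the earlier ones. By Lemmas 2 and 3(b), this stops after some $l<m$ steps. Project $P$ onto the orthogonal complement of the selected vertices. The image $P_1$ has measure greater than $1/2$. It is the hull of $0$ and $N'=N-l$ points of length at most $L/t$.

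Next fix $r>1$. In this complement, select orthonormal vectors $x_i$ with $h_{P_1}(x_i)<r$ for as long as possible. After $k'$ steps we have $1/2<\Phi(r)^{k'}$, so $k'$ is bounded in terms of $r$. Project these directions out too. The image $P_2$ has dimension $p'=p-l-k'$, has measure greater than $1/2$, and contains the centered ball of radius $r$.

The function $\|\cdot\|_{P_2}$ is $(1/r)$-Lipschitz, with Gaussian median at most one. A mean and a median differ by at most a standard deviation, so (F3) and Lemma 4 give
$$1+1/r\ge\mathbb E\|G\|_{P_2}\ge(t/L)\,p'M(p'/N').$$
Now $p'/N'-p/N\to0$, and $(1-p'/N')/(1-p/N)$ eventually lies in $[1,2(1+k')]$. Continuity and (5) give $M(p'/N')\sim M(p/N)$. Substituting $L=(\kappa+C)(\sqrt p+C)$ yields
$$\kappa\ge\frac{1-o(1)}{1+1/r}\,M(p/N)\sqrt{2p\log p}.$$
Since $r$ is arbitrary, the lower bound follows.

**Upper bounds.** In Algorithm 2, the hull contains $w_0$ with probability $1-\eta$. A coordinate of a uniform unit vector is $p^{-1/2}$-sub-Gaussian. Lemma 1 therefore gives the constant
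$$(1+o(1))(R/p)\sqrt{2p\log p}+O(1).$$

The variable $\|G\|_{P_0}$ is a sum of independent contributions from the blocks. A block of dimension $p_i$ contributes $p_i\max_j(-G^\top e_j)$, with the maximum over its own vertices. This has mean at most $p_i\sqrt{2\log(p_i+1)}$ and variance at most $p_i^2$. When $p_i=1$, the mean is $\sqrt{2/\pi}$. Chebyshev's inequality gives
$$R\le\mathbb E\|G\|_{P_0}+\sqrt{p\lceil p/k\rceil/\eta},\qquad \mathbb E\|G\|_{P_0}\le p\sqrt{2\log(p/k+2)}.$$
If $N/p\to1$, these bounds and (5) give $R/p\le(1+o(1))M(p/N)$. If $N/p\to2$, then $o(p)$ blocks have dimension two and the rest have dimension one, so $R/p\le\sqrt{2/\pi}+o(1)$. This proves (iii).

For (ii), by passing to subsequences it remains to consider $N/p\to\lambda\in(1,\infty)$. Fix a large absolute constant $\lambda_0$. For $\lambda\le\lambda_0$, the bounds above and (5) show that $\limsup R/p$ is at most an absolute multiple of $M(1/\lambda)$. For $\lambda>\lambda_0$, use Algorithm 1. Its $\theta$ tends to $2\log_2(e+2e\lambda)/\lambda$, so eventually $\bar\Phi^{-1}(\theta)\ge\sqrt{\log\lambda}$. Its constant is then at most $(1+o(1))\sqrt{2p\log p/\log\lambda}$, and (5) finishes the proof. ∎

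### B.6 Proof of Theorem A1

Holding $\widehat V_{t+1}$ fixed, write
$$Q_t(h,a)=\mathbb E(\widehat V_{t+1}\mid h,a)=\phi_t(h,a)^\top w_0^{(t)},\qquad \iota_t=Q_t-\widehat f_L^{(t)}.$$
Condition on the data and draws used at later stages, and on the stage-$t$ histories and actions in the sample for stage $t$. The regression errors are independent and centered, and each lies in an interval of length one. By Hoeffding's lemma, $g=2\Lambda_t^{1/2}(w_0^{(t)}-\widehat w_t)$ is 1-sub-Gaussian in every direction.

For $K=\infty$, this is all that the proof of Proposition 2 uses about $g$. Since $Q_t\in[0,1]$, clipping preserves a valid lower bound and can only raise it. Hence, with probability at least $1-\alpha/T$, we have $\iota_t\ge0$ everywhere and $\mathbb E_{\pi^*}\iota_t\le\kappa\,\mathbb E_{\pi^*}\sigma_t$.

By telescoping, the value of any regime $\pi$ equals
$$\mathbb E\widehat V_1+\sum_t\mathbb E_\pi\{\iota_t+\widehat f_L^{(t)}-\widehat V_t\}.$$
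On the intersection of the $T$ events, the greedy regime has value at least $\mathbb E\widehat V_1$. The optimal regime has value at most $\mathbb E\widehat V_1+\sum_t\mathbb E_{\pi^*}\iota_t$. Subtracting proves the theorem. ∎
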